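# Learning in Real-Time Search on Random Maps: A Polynomial Price for Near-Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

The LRTS framework of Bulitko and Lee trades solution quality for faster learning, but it offers no estimate of the exchange rate and no rule for setting its parameters. We address both gaps on random maps: supercritical bond percolation on $\mathbb Z^n$, $n\ge2$, with unit costs and a goal at distance $L$.

We prove that LRTS with lookahead one and full backtracking, started from a suitable smooth norm, converges in expected travel $\mathrm{poly}(1/\varepsilon)\cdot L$. For large $L$, its final path is $(1+\varepsilon)$-optimal with high probability. The norm and the weight can be computed from a training patch of size $\mathrm{poly}(1/\varepsilon)$.

We also prove lower bounds for every fixed lookahead and every learning quota. A weighted heuristic that underestimates the long-range distance from the start by a constant fraction forces $\Omega(L^{n+1})$ travel. Below the oriented percolation threshold, even an asymptotically exact one forces expected travel $L^{2(n+1)/(n+3)-o(1)}$. In that range of densities, for norms at most $1+\varepsilon$ times the long-range distance, the constant in a linear bound valid for all starts must grow as a power of $1/\varepsilon$.

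## 1. Motivation

Consider a delivery robot that repeatedly crosses a cluttered warehouse. It sees only the adjacent passages and stores one number per location. Its owner will accept a route one percent longer than the best, provided that the robot does not visit the whole floor while learning it.

Bulitko and Lee (2006) gathered several algorithms for such tasks into LRTS, which is controlled by a lookahead $d$, a weight $\gamma$ and a learning quota $T$. In their experiments, a loss of about two percent in solution quality reduced the convergence cost almost fivefold. They found good parameters by trial and error, and proposed selecting them from measurable properties of the domain as future work. This suggests two questions:

1. How does the cost of learning grow as the tolerated suboptimality tends to zero?
2. Which property of the domain should be measured to set the parameters?

On random maps the relevant property is the long-range shape of distances, and the growth is polynomial. Section 2 reviews earlier work and Sections 3–6 fix the model. Sections 7 and 8 state the results. Pseudocode is in Appendix A and all proofs are in Appendix B.

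## 2. Real-Time Heuristic Search and Related Work

LRTS contains LRTA\* (Korf, 1990), weighted LRTA\* (Shimbo & Ishida, 2003), SLA\* (Shue & Zamani, 1993) and $\gamma$-Trap (Bulitko, 2004). Our upper bound concerns the last of these with lookahead one. Bulitko and Lee (2006) proved convergence and bounded the cost of the solution, and Bulitko and Bulitko (2009) related solution cost to the quota.

Sturtevant and Bulitko (2016) showed that LRTA\*-like agents can be forced to travel asymptotically more than the size of the state space. Lemma B.7 adapts this kind of volume argument to LRTS. EDA\* (Sharon, Felner, & Sturtevant, 2014) reaches the goal with travel linear in the number of states. Our bound is linear in the distance to the goal and includes convergence.

Average-case analysis of near-optimal search goes back to Karp and Pearl (1983), who studied binary trees with random costs. When cheap edges are subcritical in that model, finding a near-optimal path of depth $L$ takes at least $L\exp(c\varepsilon^{-1/2})$ steps (Pemantle, 2009). On lattices, the concentration estimates of Garet and Marchand (2010) show that a planner can get near-optimal paths by joining waypoints. They do not by themselves bound the cost of LRTS, which has no waypoints and may undo arbitrarily long stretches of its path.

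We borrow several ideas:

- The function $H$ in Appendix B is a weighted version of the high-water mark of Wilt and Ruml (2014).
- Restarting a walk at its maximum is the classical ladder-epoch argument (Feller, 1971), and using fresh randomness beyond record levels is familiar from Sznitman and Zerner (1999).
- Lemma B.5 is a greedy lattice animal estimate (Cox, Gandolfi, Griffin, & Kesten, 1993; Martin, 2002).
- The critical lower bound combines a small change of measure (Chatterjee, 2019), its restriction to explored edges (Dewan & Muirhead, 2023), and local shortcuts (van den Berg & Kesten, 1993).

## 3. Problem Formulation

**Definition 3.1** A *map* is a subgraph of the nearest-neighbor lattice $\mathbb Z^n$, $n\ge2$. Its edges are called *open* and cost one in either direction. Graph distance is written $\mathrm{dist}$ and the Euclidean norm $|\cdot|$. The goal is $0$, the start is $s_0\ne0$, and $L=|s_0|$.

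**Definition 3.2** The initial heuristic $h_0$ is a norm on $\mathbb R^n$. The *weighted heuristic* is $\varphi=h_0/\gamma$. It is *$\Lambda$-smooth* if it is differentiable away from $0$ and, for all $x\neq0$ and all $v$,
$$\varphi(v)\le\Lambda|v|,\qquad \varphi(x+v)\le\varphi(x)+\nabla\varphi(x)\cdot v+\Lambda|v|^2/|x|.$$

The Euclidean heuristic gives a $(1/\gamma)$-smooth $\varphi$. The Manhattan heuristic is not smooth.

**Definition 3.3** A *trial* runs from $s_0$ to the goal. Heuristic values persist between trials. The run *converges* with the first trial that changes no value, called the *final trial*. Ties are broken in a fixed order.

## 4. Performance Measures

**Execution cost** $N$ is the number of moves in the whole run, including backtracking moves and the final trial. We set $N=\infty$ if the run does not converge.

**Final cost** $F$ is the number of moves in the final trial.

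**Memory** is the number of states whose value changes.

With lookahead one, planning a move takes $O(n)$ heuristic evaluations.

## 5. Application Domain: Random Maps

Each edge is open independently with probability $p$, where $p_c<p<1$ and $p_c$ is the percolation threshold. Let $\mathcal C$ be the infinite component. We evaluate the agent conditionally on $\Omega=\{0,s_0\in\mathcal C\}$. By Harris' inequality, $\mathbb P(\Omega)$ is bounded below uniformly in $s_0$.

Long-range distances in $\mathcal C$ are asymptotic to a deterministic norm $\mu\ge|\cdot|$. The estimates we use are listed in Appendix B.1.

We call the map *cluttered* if $p$ is below the threshold for oriented percolation. In the plane this includes $0.5<p\le0.6$ (Durrett, 1984).

Throughout, $c,C>0$ depend only on $n$ and $p$ unless stated otherwise, and may change between occurrences. The notation $\mathrm{poly}(M)$ stands for $CM^a$, where $a$ depends only on $n$.

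## 6. LRTS and Its Dead Ends

Dividing all heuristic values and the quota by $\gamma$ leaves the moves of LRTS unchanged. We therefore work with weight one and initial heuristic $\varphi$.

With $d=1$ and $T=0$, the agent at $x$ finds its first neighbor $y$ of least value. If $h(x)\ge1+h(y)$, it advances to $y$. Otherwise it sets $h(x)=1+h(y)$ and retreats one step.

If $\varphi\ge(1+\delta)\mu$, then along good routes the heuristic falls slightly faster than cost accumulates. An agent that has built up enough slack can pass later obstacles. The difficulty is a long dead end along which the slack stays near zero. Escaping through a completely open patch is of little use, because such patches are exponentially rare in $1/\delta$.

Instead, we cut a long shortest path at its worst point. What remains can be followed with no initial slack. Translation invariance then gives every state far from the goal a polynomial chance of such an escape, and this makes dead ends polynomially short.

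## 7. Theoretical Results

**Theorem 7.1 (Polynomial price)** Let $\varphi$ be $\Lambda$-smooth with $\varphi\ge(1+\delta)\mu$, where $0<\delta\le1$. For every start, LRTS with $d=1$ and $T=0$ satisfies
$$\mathbb E[N\mid\Omega]\le\mathrm{poly}(\Lambda/\delta)\,L,\qquad \mathbb E[F\mid\Omega]\le\varphi(s_0)+\mathrm{poly}(\Lambda/\delta).$$
Its expected memory obeys the first bound. For $d=1$ and any quota, the expected number of trials containing an update also obeys the first bound, and every convergent run ends on the same path.

**Theorem 7.2 (Parameter selection)** Let $0<\varepsilon\le1$ and $k\ge\mathrm{poly}(1/\varepsilon)$. Procedure TUNE reads a ball of radius $k$ in an independent training map with the same $p$. With probability at least $1-\exp(-k^c)$, it returns an admissible norm $h_0$ and a weight $\gamma\in(0,1]$ for which LRTS$(1,\gamma,0)$ has these properties:

1. For every start, $\mathbb E[N\mid\Omega]\le\mathrm{poly}(1/\varepsilon)\,L$.
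2. For every start with $L\ge\mathrm{poly}(1/\varepsilon)$,
$$\mathbb P\big(F\le(1+\varepsilon)\,\mathrm{dist}(s_0,0)\,\big|\,\Omega\big)\ge1-\exp(-L^c).$$

The next two theorems hold for every lookahead $d$, every quota $T\in[0,\infty]$ and every norm $\varphi\le A\mu$, smooth or not. Their constants may also depend on $d$ and $A$.

**Theorem 7.3 (Critical slowdown)** Suppose that the map is cluttered and $\varphi(s_0)\le(1+\delta)\mu(s_0)$ with $\delta\ge0$. For $L\ge C$,
$$\mathbb E[N\mid\Omega]\ge c\min\Big\{\delta^{-2},\ \big(L/\log^2L\big)^{\beta}\Big\},\qquad \beta=\frac{2(n+1)}{n+3}>1.$$

**Theorem 7.4 (Insufficient weight)** Fix $\delta>0$. Among starts with $\varphi(s_0)\le(1-\delta)\mu(s_0)$,
$$\mathbb P\big(N\ge c(\delta L)^{n+1}\,\big|\,\Omega\big)\to1\quad\text{as }L\to\infty.$$

## 8. Combinations of Parameters

**Corollary 8.1** Take $h_0=|\cdot|$. Let $u$ maximize $\mu$ on the Euclidean unit sphere, and put $\gamma_c=1/\mu(u)$. For large $L$, the expected execution cost is as follows.

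| Weight | Expected execution cost | Conditions |
|---|---|---|
| $\gamma_c/2\le\gamma<\gamma_c$ | at most $\mathrm{poly}\big(1/(\gamma_c-\gamma)\big)L$ | $d=1$, $T=0$, any start |
| $\gamma=\gamma_c$ | at least $c(L/\log^2L)^\beta$ | fixed $d$, any $T$, cluttered map, start in direction $u$ |
| fixed $\gamma>\gamma_c$ | at least of order $L^{n+1}$ | fixed $d$, any $T$, start in direction $u$ |

Here "in direction $u$" means within distance $\sqrt n$ of $\mathbb R_+u$.

The condition $\varphi\le(1+\varepsilon)\mu$ is the one under which the bound on $F$ in Theorem 7.1 yields asymptotic $(1+\varepsilon)$-optimality. For lookahead one, define
$$\mathrm{Price}(\varepsilon)=\inf_{T,\ \varphi\le(1+\varepsilon)\mu}\ \sup_{s_0}\ \mathbb E[N\mid\Omega]/|s_0|,$$
where $\varphi$ ranges over norms.

**Corollary 8.2** On cluttered maps, for small $\varepsilon$,
$$c\,\varepsilon^{-(n-1)/(n+1)}\big/\log^2(1/\varepsilon)\ \le\ \mathrm{Price}(\varepsilon)\ \le\ \mathrm{poly}(1/\varepsilon).$$

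The lower bound uses starts at distance polynomial in $1/\varepsilon$. We do not prove it for the limit of $N/L$ at fixed $\varepsilon$.

## 9. Summary and Future Research

On random maps, one measurement of the domain makes the unmodified LRTS rule an approximation scheme that is linear in distance and polynomial in accuracy. On cluttered maps, a polynomial loss is unavoidable in the sense of Corollary 8.2.

Our upper and lower exponents are far apart, and the true exponent is open. So are polynomial bounds for nonsmooth heuristics, bounds on the execution cost without backtracking, and extensions to correlated maps such as those of commercial games.

## Appendix A. Detailed Pseudocode

**One trial of LRTS**, in the units of Section 6. Before the first trial, $h=\varphi$.

```
x ← s0;  stack ← empty;  spent ← 0
while x ≠ 0:
    m ← min(d, dist(x,0))
    v ← max over 1 ≤ k ≤ m of  min { k + h(y) : dist(x,y) = k }
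    rise ← max(0, v − h(x));  h(x) ← h(x) + rise
    if spent + rise ≤ T:
        spent ← spent + rise;  push x
        walk m steps to the first state of least h at distance m
    else:
        pop a state and walk back to it (stay if the stack is empty)
```

An *update* is an iteration with positive rise.

**TUNE$(\varepsilon,k)$.** Let $o$ be the state of the training map's infinite component nearest the origin, and let $\eta=\varepsilon/30$.

1. Let $K$ be the convex hull of $\{\pm(y-o)/k:\mathrm{dist}(o,y)\le k\}$.
2. Let $B$ be the Minkowski sum of $K$ and the Euclidean ball whose radius is $\eta$ times the inradius of $K$.
3. Let $\psi$ be the norm with unit ball $B$, and put $\varphi=(1+\eta)^3\psi$.
4. Return $\gamma=1/\max_i\varphi(\mathbf e_i)$ and $h_0=\gamma\varphi$, where the $\mathbf e_i$ are the coordinate vectors.

## Appendix B. Theorem Proofs

### B.1 Percolation estimates

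Let $x^*$ be the point of $\mathcal C$ nearest to $x$ in the $\ell_1$ norm, with translation-invariant tie-breaking. Put $D^*(x,y)=\mathrm{dist}(x^*,y^*)$. The following are estimates (6)–(9), (11) and (13) in the arXiv version of Garet and Marchand (2010), which builds on Antal and Pisztora (1996).

**(P1)** $\mathbb P(|x^*-x|>r)\le Ce^{-cr}$. The same bound holds for the event that the component of $x$ is finite and reaches distance $r$ from $x$.

**(P2)** For $t\ge C|x-y|$, both $\mathbb P(t<\mathrm{dist}(x,y)<\infty)$ and $\mathbb P(D^*(x,y)>t)$ are at most $Ce^{-ct}$.

**(P3)** $\mathbb E D^*(0,y)\ge\mu(y)$. Moreover, for $m=\|y\|_1$ and $C(1+\log m)\le t\le\sqrt m$,
$$\mathbb P\big(|D^*(0,y)-\mu(y)|>t\sqrt m\big)\le Ce^{-ct}.$$

Consequently, whenever $|x-y|\le k$,
$$\mathbb P\big(|D^*(x,y)-\mu(x-y)|>k^{2/3}\big)\le C\exp(-ck^{1/6}).\tag{B.1}$$
Indeed, with $m=\|x-y\|_1$, use (P2) if $m\le ck^{2/3}$. Otherwise use (P3) with $t=\min(\sqrt m,k^{2/3}/\sqrt m)$.

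### B.2 The upper bound

Assume the hypotheses of Theorem 7.1 and put $M=\Lambda/\delta\ge1$. Walks use open edges unless stated otherwise.

The *peak* of a walk $z_0,\dots,z_k$ is $\max_i(i+\varphi(z_i))-\varphi(z_0)$. The walk is *$\sigma$-feasible* if its peak is at most $\sigma$. For $x\in\mathcal C$, define:

- $e(x)$, the least peak of a walk from $x$ to $0^*$;
- $\ell(x)$, the greatest length of a walk from $x$ with peak less than $e(x)$, or $0$ if there is none.

On $\Omega$, the function $H=\varphi+e$ satisfies $H(0)=0$ and
$$H(x)=\max\Big\{\varphi(x),\ 1+\min_{y\sim x}H(y)\Big\}\qquad(x\ne0).\tag{B.2}$$
Let $\pi$ be the path from $s_0$ that always moves to the first neighbor of least $H$. Each step lowers $H$ by at least one, so $\pi$ reaches $0$ after $|\pi|\le H(s_0)$ steps. Let $\pi^+$ consist of its states and their neighbors in the map, and put
$$U=\sum_{y\in\pi^+}(2\ell(y)+1)^{2n+1}.$$

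**Lemma B.1** On $\Omega$, with $d=1$ and any quota, at most $U$ trials contain an update, and a final trial follows $\pi$. If $T=0$, the run converges with at most $U$ updates and $N\le4U$.

**Proof.** Induction using (B.2) gives $\varphi\le h\le H$ at all times. Each current value $h(x)$ also has a *witness*: a walk $z_0=x,\dots,z_k$ with
$$h(x)=k+\varphi(z_k)=\max_i(i+\varphi(z_i)).$$
Initially the trivial walk serves. After an update to $1+h(y)$, prepend $x$ to the witness of $y$.

The *greedy walk* starts at $s_0$ and moves to the first neighbor of least $h$. It stops at the goal or at a state needing an update. Each step lowers $h$ by at least one. If it steps to a state $x'$ with $h(x')=H(x')$, then $x'$ is also the first neighbor of least $H$, because $h\le H$.

Call an update *leading* if it occurs at the end $z$ of the current greedy walk. Let $y$ be the first state of that walk with $h(y)<H(y)$. Such a state exists because $z$ qualifies. The states before $y$ form a prefix of $\pi$, so $y\in\pi^+$.

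Follow the greedy walk from $y$ to $z$, and then the witness of the old value of $z$. This walk has peak at most $h(y)-\varphi(y)<e(y)$, so its length is at most $\ell(y)$. An update is identified by its state and its old value. These are determined by $z$, the end of the witness and the length of the witness, for which there are at most $(2\ell(y)+1)^{2n+1}$ choices. Hence there are at most $U$ leading updates.

The first update of any trial is leading. In a trial without updates, the remaining walk from each state $x$ has peak at most $h(x)-\varphi(x)$. Thus $h=H$ along the trial, and it follows $\pi$.

Let $T=0$. The stack followed by the current state is always a prefix of the greedy walk. To see this, note that its states are distinct, that only its last state is updated, and that this state is then removed unless it is $s_0$. Raising other values does not change a first minimizer. So every update is leading.

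The first trial therefore ends, with at most $U$ retreats, and leaves a greedy walk that reaches the goal. The next trial makes no update. Hence $N\le2|\pi|+2U\le4U$. $\square$

**Lemma B.2** For every $x$ and every $r\ge\mathrm{poly}(M)$, $\ \mathbb P(x\in\mathcal C,\ e(x)>r)\le\exp(-r^c)$.

**Proof.** Assume $x\ne0$, and let $u=x/|x|$ and $J=\lfloor r^{1/3}\rfloor$. Put $b_0=0$, and for $j\ge1$ put $b_j=(J+j-1)^2$ and $a_j=b_j-b_{j-1}$. Let $x_j$ be a lattice point nearest to $x-\min(b_j,|x|)u$, stopping at the first $j$ with $b_j\ge|x|$.

By (B.1) and (P1), with probability at least $1-\exp(-J^{1/7})$ we have, for all $j$,
$$D^*(x_{j-1},x_j)\le\mu(u)a_j+Ca_j^{2/3},\qquad |x_{j-1}^*-x_{j-1}|\le a_j.$$
Join the points $x_j^*$ by shortest paths. Suppose that step $i$ of the resulting walk is at a state $z$ on leg $j$. Since all $a_k\ge J$, we have $i\le\mu(u)b_j+Cb_jJ^{-1/3}$. Also, $z$ is within $Ca_j$ of $x-b_{j-1}u$. As $\varphi(u)-\mu(u)\ge\delta$,
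$$i+\varphi(z)-\varphi(x)\le-\delta b_j+Cb_jJ^{-1/3}+C\Lambda a_j.$$
For $j\ge2$ we have $a_j\le2b_j/J$, so the right side is negative when $J\ge\mathrm{poly}(M)$. For $j=1$ it is at most $C\Lambda J^2\le r$. $\square$

Call a walk *steep* if $(1+\delta/4)i+\varphi(z_i)\le\varphi(z_0)$ for all $i$.

**Lemma B.3 (Escape without slack)** There is $q\ge1/\mathrm{poly}(M)$ such that every $z$ with $|z|\ge\mathrm{poly}(M)$ has a steep walk to $0^*$ with probability at least $q$.

**Proof.** Let $K$ be a sufficiently large integer of size $\mathrm{poly}(M)$. Put $R=4MK$ and assume $|z|\ge8MK$. Write $u=z/|z|$ and $g=\nabla\varphi(z)$, so that $g\cdot u=\varphi(u)$ and $|g|\le\Lambda$.

Let $E(y)$ be the event that $y\in\mathcal C$ and some walk $y_0=y,\dots,y_K$ satisfies
$$(1+\delta/2)i+g\cdot(y_i-y)\le0\qquad(0\le i\le K).$$
Since $g$ is fixed, $\mathbb P(E(y))$ does not depend on $y$.

Let $w$ be a lattice point nearest to $-Ru$, and let $v_0,\dots,v_m$ be a shortest path from $0^*$ to $w^*$. With probability at least $1/2$, we have $m\le\mu(u)R+CR^{2/3}$ and $|0^*|,|w^*-w|\le R^{2/3}$. In that case $f(i)=(1+\delta/2)i+g\cdot v_i$ satisfies
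$$f(m)-f(0)\le-\delta R/2+C\Lambda R^{2/3}\le-\delta R/4=-\Lambda K.$$
Let $i_0$ maximize $f$. One step lowers $f$ by at most $\Lambda$, so $m-i_0\ge K$. Thus $E(v_{i_0})$ holds, and $|v_{i_0}|\le CR$. A union bound over this ball gives $\mathbb P(E(z))\ge cR^{-n}$.

On $E(z)$, the quadratic term in Definition 3.2 is at most $\Lambda i^2/|z|\le\delta i/8$. Hence
$$(1+3\delta/8)i+\varphi(y_i)\le\varphi(z)\qquad(0\le i\le K).$$
This walk is steep and ends with $\delta K/8$ to spare.

Apply Lemma B.2 to $\varphi'=\varphi/(1+\delta/4)\ge(1+\delta/2)\mu$, and write $e'$ for the corresponding function $e$. If $e'(y_K)\le\delta K/10$, the walk extends to a steep walk ending at $0^*$. The probability that some state of $\mathcal C$ within distance $K$ of $z$ violates this bound is at most $(2K+1)^n\exp(-(\delta K/10)^c)$. For our choice of $K$, this is less than half the lower bound on $\mathbb P(E(z))$. $\square$

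**Lemma B.4 (Dead ends are short)** For every $x$ and every integer $r\ge\mathrm{poly}(M)$, $\ \mathbb P(x\in\mathcal C,\ \ell(x)\ge r)\le\exp(-r^c)$.

**Proof.** By Lemma B.2 we may assume $e(x)\le r/4$. If $\ell(x)\ge r$, some $r$-step walk from $x$ has peak $\sigma<e(x)$. This peak has the form $i+\varphi(z)-\varphi(x)$ with $i\le r$ and $|z-x|\le r$, so it lies in a deterministic set of size at most $Cr^{n+1}$.

Fix one such $\sigma\le r/4$. The walk ends where $\varphi\le\varphi(x)-3r/4$, so we may assume $\varphi(x)\ge3r/4$. For $1\le j\le m=\lfloor\sqrt r/2\rfloor$, put
$$B_j=\{z:\varphi(z)\le\varphi(x)-j\sqrt r\}.$$
Let $\mathcal F_j$ be generated by the edges with at least one endpoint outside $B_j$.

Consider the $\sigma$-feasible walks from $x$ whose last state, and no other, lies in $B_j$. Let $Z_j$ be the first of their endpoints in a fixed ordering, if there is one. It is $\mathcal F_j$-measurable, and on the event under study it exists for all $j\le m$.

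Call $j<m$ *lucky* if $Z_j$ exists and has a steep walk whose last state, and no other, lies in $B_{j+1}$. This event belongs to $\mathcal F_{j+1}$. A steep walk from $Z_j$ stays in $B_j$, so it uses only edges independent of $\mathcal F_j$.

We have $|Z_j|\ge r/(4\Lambda)-1$, so Lemma B.3 applies. Also $\mathbb P(0^*\notin B_m)\le q/2$ by (P1). Given $\mathcal F_j$ and the existence of $Z_j$, the index $j$ is therefore lucky with probability at least $q/2$. The probability that all $Z_j$ exist and no index is lucky is at most $(1-q/2)^{m-1}$.

Suppose that $j$ is lucky. Since $\varphi$ changes by at most $\Lambda$ per step, its steep walk has at least $\sqrt r/(2\Lambda)$ steps. Append it to the walk that reaches $Z_j$. The result is a $\sigma$-feasible walk, of length $i$ say, to a state $w$ with
$$i+\varphi(w)\le\varphi(x)+\sigma-\sqrt r/(8M).$$
Here $i\le r/4+r/2+\Lambda\le r$. Since $\sigma<e(x)$, we must have $e(w)>\sqrt r/(8M)$. By Lemma B.2, the total probability is at most
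$$\exp(-(r/4)^c)+Cr^{n+1}(1-q/2)^{m-1}+(2r+1)^n\exp\big(-(\sqrt r/(8M))^c\big).$$
For $r\ge\mathrm{poly}(M)$ this has the required form, with a smaller $c$. $\square$

**Lemma B.5** Suppose that each event $G(y)$ is determined by the edges within distance $3r$ of $y$ and has probability at most $\rho\le1$. Let $X$ be the largest number of states $y$ satisfying $G(y)$ on a lattice walk, open or not, of $m\ge1$ steps from $s_0$. Then $\mathbb EX\le Cr^nm\rho^{1/n}$.

**Proof.** Split $\mathbb Z^n$ into its $(7r)^n$ residue classes modulo $7r$. The events within one class are independent. It suffices to prove the bound $Cm\rho^{1/n}$ for each class.

Put $R=\lceil\rho^{-1/n}\rceil$. If $m\le R$, the expectation is at most $(2m+1)^n\rho\le Cm\rho^{1/n}$.

Otherwise tile the lattice by cubes of side $R$, and record the cube occupied every $R$ steps. With $k=\lceil m/R\rceil+1$, there are at most $3^{nk}$ records. Each confines the walk to a set of at most $3^nkR^n$ states. The number $Y$ of events occurring in such a set satisfies
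$$\mathbb E\exp(Y)\le\exp(2\rho\,3^nkR^n)\le\exp(Ck).$$
By Jensen's inequality, the expected maximum over records is at most $\log(3^{nk}\exp(Ck))\le Cm\rho^{1/n}$. $\square$

**Proof of Theorem 7.1.** Since $F=|\pi|\le\varphi(s_0)+e(s_0)$, the bound on $F$ follows from Lemma B.2. By Lemma B.1, it remains to show that $\mathbb E[U;\Omega]\le\mathrm{poly}(M)L$. Let $r_0\ge\Lambda$ be a sufficiently large power of two of size $\mathrm{poly}(M)$.

First suppose that $t=e(s_0)>\Lambda L+r_0$. Then $|\pi|\le2t$, and (B.2) gives $\ell(y)\le H(y)\le3t$ on $\pi^+$. So $U\le Ct^{2n+2}$, and by Lemma B.2 this case contributes at most $C$.

Otherwise $\pi^+$ is covered by a lattice walk from $s_0$ of $m=\lceil C(\Lambda L+r_0)\rceil$ steps. States with $\ell(y)<r_0$ contribute at most $Cmr_0^{2n+1}$ to $U$.

For each power of two $r\ge r_0$, we now count the states of $\pi^+$ with $r\le\ell(y)<2r$. By Lemma B.4, the expected number with $|y|<4r$ is at most $Cr^n\exp(-r^c)$. For $|y|\ge4r$, let $G_r(y)$ be the event that both of the following hold:

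- the component of $y$ reaches distance $r$ from $y$;
- for some $\sigma\ge0$, the longest $\sigma$-feasible walk from $y$ has length in $[r,2r)$.

This event is determined within distance $3r$ of $y$. It holds whenever $y\in\mathcal C$ and $r\le\ell(y)<2r$.

Conversely, suppose that $G_r(y)$ holds, $y\in\mathcal C$ and $|0^*|\le r$. Then no $\sigma$-feasible walk reaches $0^*$, so $\sigma<e(y)$ and $\ell(y)\ge r$. Thus $\mathbb P(G_r(y))\le\exp(-r^c)$ by Lemma B.4 and (P1).

By Lemma B.5, all these scales together contribute at most
$$Cm\sum_r r^{3n+1}\exp(-r^c/n)\le Cm.\qquad\square$$

**Proof of Theorem 7.2.** In the training map, (P1) and (B.1) show that with probability at least $1-\exp(-k^c)$, all lattice points $y$ with $|y|\le2k$ satisfy
$$|y^*-y|\le k^{2/3},\qquad|D^*(0,y)-\mu(y)|\le(2k)^{2/3}.$$
Then $K$ is within Hausdorff distance $Ck^{-1/3}$ of the unit ball $B_\mu$ of $\mu$. Comparing support functions gives $(1+\eta)^{-1}B_\mu\subseteq K\subseteq(1+\eta)B_\mu$. Since $K\subseteq B\subseteq(1+\eta)K$,
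$$(1+\eta)\mu\le\varphi\le(1+\eta)^4\mu\le(1+\varepsilon/2)\mu.$$
In particular $\gamma\le1$. The norm $h_0$ is admissible because $h_0(\pm\mathbf e_i)\le1$.

We next check smoothness. We have $|\cdot|/2\le\psi\le C|\cdot|$. Each boundary point $u$ of $B$ lies on a ball of radius $\rho\ge c\eta$ contained in $B$. So the supporting hyperplane at $u$ is unique, and $g=\nabla\psi(u)$ exists.

If $|g\cdot v|\le1/2$, write $u+v=(1+g\cdot v)(u+w)$, where $g\cdot w=0$ and $|w|\le C|v|$. The point $u+w$ is within $|w|^2/(2\rho)$ of the inscribed ball. Therefore
$$\psi(u+v)\le1+g\cdot v+C|v|^2/\rho.$$
If $|g\cdot v|>1/2$, then $|v|\ge c$ and the same inequality follows from the triangle inequality. By homogeneity, $\varphi$ is $(C/\eta)$-smooth.

Theorem 7.1 now gives the first claim. For the second, Lemma B.2 and (B.1) give, with the required probability,
$$F\le(1+\varepsilon/2)\mu(s_0)+\sqrt L,\qquad\mathrm{dist}(s_0,0)\ge\mu(s_0)-L^{2/3}.\qquad\square$$

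### B.3 The lower bounds

Constants may now depend on $d$ and $A$. Write $D=\mathrm{dist}(s_0,0)$, and let $V(r)$ be the number of states within $r$ steps of $s_0$.

**Lemma B.6** For large $L$, $\ \mathbb E[D\mid\Omega]\ge\mu(s_0)-C\log^2L$.

**Proof.** Take cubes of radius $k=\lceil\log^2L\rceil$ around $0$ and $s_0$. Let $D^\circ$ be the graph distance between the two cubes. Let $\Omega^\circ\supseteq\Omega$ be the event that each center is connected to the boundary of its cube. Then $\Omega^\circ$ depends only on edges inside the cubes, and $D^\circ$ does not depend on those edges.

By (P1) and (P2), outside an event of probability $L^{-10}$, the events $\Omega^\circ$ and $\Omega$ coincide and
$$D^\circ\le D^*(0,s_0)\le\min(D^\circ+Ck,\ CL).$$
Put $X=\min(D^\circ,CL)\le D$. Independence and the tail bound (P2) give
$$\mathbb E[D\mid\Omega]\ge\mathbb E[X\mid\Omega^\circ]-1=\mathbb EX-1\ge\mathbb ED^*(0,s_0)-Ck.$$
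Now apply (P3). $\square$

**Lemma B.7** On $\Omega$, a convergent run with $t=(F-\varphi(s_0))^+$ satisfies $N\ge c\,t\,V(ct)$.

**Proof.** Assume $t>0$. Each $m$-step advance in the final trial lowers $h$ by at least $m$, so the final value of $s_0$ is at least $F$. Define the *excess* of an update at $x$ as the assigned value minus $\varphi(x)$. Some update at $s_0$ has excess at least $t$.

Let $\kappa=1+A\max_i\mu(\mathbf e_i)$. Consider an update at $x$ with excess $z$, and let $k\le d$ attain the maximum in its rule. At that time, every $y$ with $\mathrm{dist}(x,y)=k$ has $h(y)-\varphi(y)\ge z-\kappa k$. If this is positive, every such $y$ has had an earlier update of at least this excess.

Fix a state $u$ within $t/(2\kappa)$ steps of $s_0$, and trace updates backwards in time. While $\mathrm{dist}(x,u)\ge d$, choose $y$ on a shortest path to $u$. Otherwise choose any $y$ at the required distance, which exists because $\mathcal C$ is infinite.

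The chain comes within fewer than $d$ steps of $u$ with excess at least $t/2$. Thereafter it stays within $2d$ steps of $u$ and loses at most $\kappa d$ per link. This gives at least $t/(2\kappa d)$ distinct updates within $2d$ steps of $u$. Each update is counted for at most $(4d+1)^n$ states $u$.

Finally, a move follows each update before the next update occurs. This holds even when the agent stays at $s_0$, since its next iteration has zero rise. $\square$

**Proof of Theorem 7.3.** Put $W=\mathbb E[N\mid\Omega]\ge L$. We may assume $W\le L^\beta$.

*Step 1: a cheap run forces $D$ to stay close to $\mu(s_0)$.* By (P1) and (P2), outside an event of probability $L^{-10}$, every $x$ with $|x-s_0|\le L^3$ satisfies
$$|x^*-x|\le\log^2L,\qquad D^*(s_0,x)\le C(|x-s_0|+\log^2L).$$
Taking points $x$ on a grid of spacing $\lceil3\log^2L\rceil$ then gives, on $\Omega$, the bound $V(r)\ge c(r/\log^2L)^n$ for $r\le L^3$.

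Let $t=(F-\varphi(s_0))^+$. Lemma B.7 yields $t^{n+1}\le CN\log^{2n}L$, unless the exceptional event occurs or $t>L^3$.

On $\Omega$ we always have $V(r)\ge r$, and hence $t^2\le CN$. The two exceptional cases therefore have conditional probability at most $L^{-3}$. By Cauchy–Schwarz they contribute at most $C$ to $\mathbb E[t\mid\Omega]$. Jensen's inequality now gives
$$\mathbb E[(F-\mu(s_0))^+\mid\Omega]\le S,\qquad S:=C\big(W^{1/(n+1)}\log^2L+\delta L\big).\tag{B.3}$$
Since $D\le F$, Lemma B.6 implies, after enlarging $C$ in $S$,
$$\mathbb E[(\mu(s_0)-D)^+\mid\Omega]\le2S.\tag{B.4}$$

*Step 2: the final path has many bends.* Call a path *straight* if its length equals the $\ell_1$ distance between its ends, and *bent* otherwise. A straight path is oriented in one of $2^n$ orthants. Below the oriented threshold, the probability of an open oriented $J$-step path from a given state is at most $Ce^{-cJ}$ (Menshikov, 1986; Aizenman & Barsky, 1987).

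Cut the beginning of a self-avoiding open path from $s_0$ to $0$ into $m=\lfloor L/J\rfloor$ segments of $J$ steps. Sum over the segment endpoints and over the set of straight segments. By the van den Berg–Kesten inequality, the probability that some such path has at least $m/2$ straight segments is at most
$$2^m(2J+1)^{nm}(Ce^{-cJ})^{m/2}.$$
Fix a constant $J$ large enough that this tends to zero.

Let $P$ be the loop erasure of the final trial. By (B.3) and Markov's inequality, with conditional probability at least $1/2$ we have $N\le8W$, $F\le\mu(s_0)+8S$, and at least $m/2$ bent segments on $P$.

Tile the lattice by cubes of side $4nJ$ with a uniformly random offset. A given segment lies within one cube with probability at least $3/4$, and a cube contains at most $C$ segments. Hence there is a fixed offset for which the following event $\mathcal A$ has unconditional probability at least some constant $c_1>0$:

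> The run converges within $8W$ moves, $F\le\mu(s_0)+8S$, and at least $cL$ different cubes each contain a bent segment of $P$.

*Step 3: the agent cannot detect a slightly worse map.* Assign each edge to the cube containing its lexicographically smaller endpoint. This partitions the edges into blocks of constant size with a common law $\nu$. For small $\xi>0$, define the law $\nu'$ by
$$\nu=(1-\xi)\nu'+\xi\,\nu_{\rm open},$$
where $\nu_{\rm open}$ makes the entire block open. The density of $\nu'$ with respect to $\nu$ is $1+O(\xi)$, so their relative entropy is $O(\xi^2)$.

The event $\mathcal A$ is decided by simulating at most $8W$ moves and revealing each block when the agent first senses it. This reveals at most $CW$ blocks. Let $\mathbb P'$ be the product law with blocks distributed as $\nu'$. The chain rule for relative entropy and Pinsker's inequality give
$$|\mathbb P'(\mathcal A)-\mathbb P(\mathcal A)|\le C\xi\sqrt W.$$
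Choose $\xi=c/\sqrt W$ so that $\mathbb P'(\mathcal A)\ge c_1/2$. Note that $\xi L\to\infty$, since $\beta<2$.

*Step 4: restoring the map creates shortcuts.* Sample a map from $\mathbb P'$. Then mark each block independently with probability $\xi$ and open all edges of the marked blocks. The resulting map has law $\mathbb P$.

Suppose that $\mathcal A$ held in the first map. Then $P$ remains open. With probability at least $1/2$, at least $c\xi L$ of the cubes containing bent segments are marked. Straightening one segment in each of them shortens $P$. Hence
$$\mathbb P\big(D\le\mu(s_0)+8S-cL/\sqrt W\big)\ge c_1/4.$$
By (P1), the probability that $D<\infty$ and $\Omega$ fails is exponentially small in $L$. Comparing with (B.4) gives $L/\sqrt W\le CS$, that is,
$$L/\sqrt W\le C\big(W^{1/(n+1)}\log^2L+\delta L\big).$$
If the second term is the larger, then $W\ge c\delta^{-2}$. Otherwise $W\ge c(L/\log^2L)^\beta$. $\square$

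**Proof of Theorem 7.4.** By (B.1), with conditional probability tending to one, any convergent run has
$$F-\varphi(s_0)\ge D-(1-\delta)\mu(s_0)\ge\delta L/2.$$
By the ergodic theorem, with probability tending to one as $r\to\infty$, the cube of radius $cr$ around $s_0$ contains at least $c'r^n$ states of $\mathcal C$. By (P2), on $\Omega$ all of them are within $r$ steps of $s_0$, again with probability tending to one. Apply Lemma B.7 with $r=c\delta L$. $\square$

**Proof of Corollary 8.1.** For the first row, apply Theorem 7.1 with $\Lambda=1/\gamma$ and $\delta=\gamma_c/\gamma-1$. For starts in direction $u$ we have $\varphi(s_0)=(\gamma_c/\gamma)\mu(s_0)+O(1)$. The second row is then Theorem 7.3 with $\delta=C/L$, and the third is Theorem 7.4. $\square$

**Proof of Corollary 8.2.** The norm constructed in the proof of Theorem 7.2 gives the upper bound. For the lower bound, take a start with $L$ of order $\varepsilon^{-2/\beta}\log^2(1/\varepsilon)$. Theorem 7.3, with $A=2$ and $\delta=\varepsilon$, gives $\mathbb E[N\mid\Omega]\ge c\varepsilon^{-2}$. Divide by $L$ and use $2-2/\beta=(n-1)/(n+1)$. $\square$
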